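\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\def\indiff{\simeq}
\def\acc{{\mathcal A}}
\def\PSMT{{\mathcal P}_{SMT}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\begin{document}

\title{On the rotation distance between stable marriages with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When preferences are strict, any stable marriage can be turned into any other
by rotations, each of which exchanges partners along one cycle, and $n^2/8$
rotations suffice for $n$ people. When ties are allowed, the lattice behind
this fact disappears, and an edge of the polytope of (weakly) stable marriages
may exchange partners along many paths and cycles at once.

We define rotations in the presence of ties as those edges of the polytope that
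change a single alternating path or cycle and jump over no pair, and we prove
that they still connect all stable marriages. If $t$ people have ties and
$\acc$ is the set of acceptable pairs, then fewer than
$(\floor{t/2}+1)(\abs{\acc}/2+1)$ rotations suffice, and they can be found in
polynomial time. For $t=o(n)$, the worst case is
$(1+o(1))(\floor{t/2}+1)\,n^2/8$. With no restriction on $t$ it is
$\Theta(n^3)$. The cubic lower bound holds even if a step may use any
alternating path or cycle that leads to a stable marriage, and even for two
marriages that are adjacent on the polytope.

\keywords{Stable matchings \and Ties \and Rotations \and Diameter of polytopes.}
\end{abstract}

\section{Introduction}

In the stable marriage problem of Gale and Shapley~\cite{GS}, each of $n$ men
and women ranks some people of the other sex. A matching is \emph{stable} if no
man and woman strictly prefer each other to their partners. For strict
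rankings, the structure of the stable matchings is well understood. They form a
distributive lattice, and neighbors in this lattice differ by a
\emph{rotation}, a cyclic exchange of partners~\cite{IL,GI}. A rotation creates
at least two couples, and no couple is created twice along a shortest sequence.
Hence any two stable matchings are at most $\abs{\acc}/2\le n^2/8$ rotations
apart, where $\acc$ is the set of acceptable pairs.

If the rankings contain ties, the stable matchings (often called \emph{weakly}
stable~\cite{Irving}) need not form a lattice~\cite{Manlove}, and finding a
largest one is NP-hard~\cite{Hard}. One can still move between them along the
edges of their convex hull $\PSMT$. Bauckholt and Sanit\`a~\cite{BS} proved that
$\PSMT$ has diameter at most $\floor{n/3}$, extending the bound $\floor{n/4}$
of Eirinakis et al.~\cite{EMM} for strict rankings. Their tool is a graph
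$\Gamma^*(\mu,\nu)$, which has exactly one nontrivial component if and only if
the stable matchings $\mu$ and $\nu$ are adjacent on $\PSMT$. Its vertices are
of two kinds: the couples of $\mu\cup\nu$, and pairs whose two members jump
over each other, in opposite directions, when $\mu$ is replaced by $\nu$. We
call the latter \emph{crossing pairs}. They can join many alternating paths and
cycles into one component, so that a single edge of $\PSMT$ may consist of many
simultaneous exchanges.

\smallskip
This suggests looking at the edges that have no crossing pair. For strict
rankings these are exactly the rotations (Proposition~\ref{prop:strict}), so we
keep this name in the presence of ties. Every rotation is a \emph{flip}, that
is, a move between two stable matchings that differ in a single alternating
path or cycle. We ask: \emph{do rotations still connect all stable matchings
when there are ties, and if so, how many are needed?}

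\medskip
\noindent
{\bf Our results and techniques.}
Let $\mu$ and $\nu$ be stable matchings, and let $t$ be the number of people
whose partners in $\mu$ and $\nu$ are different but tied. We construct, in
polynomial time, a sequence of fewer than
\[
\Big(\floor{\tfrac t2}+1\Big)\Big(\tfrac{\abs{\acc}}2+1\Big)
\]
rotations from $\mu$ to $\nu$ (Theorem~\ref{thm:upper}). Lists may be
incomplete, and ties may have any size and occur on both sides. The bound is
asymptotically exact, including the rounding. If at most $t=o(n)$ people have
ties, then the worst-case distance is
\[
(1+o(1))\Big(\floor{\tfrac t2}+1\Big)\frac{n^2}{8}
\]
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:final}). Thus, to first order,
one indifferent person costs nothing, and every second one costs as much as a
whole strict instance. With no restriction on $t$, the worst case is
$\Theta(n^3)$. We even find adjacent extreme points of $\PSMT$ that are
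$\Omega(n^3)$ flips apart, using only ties of size two in the lists of women
(Theorem~\ref{thm:flips}).

For the upper bound, we pass from a tie-breaking in which $\mu$ is stable to
one in which $\nu$ is stable by $t$ swaps. This gives a sequence of $t+1$
lattices. We show that consecutive lattices meet or are joined by one rotation.
We also show that the \emph{union} of two consecutive lattices can be crossed
without creating any couple twice, which accounts for the factor
$\floor{t/2}+1$. For the lower bound, we build an instance that counts how many
ties have been switched. As the count grows, a large strict instance is
alternately given one extra man and one extra woman, and is thereby driven from
one end of its lattice to the other.

We are not aware of an earlier published proof that weakly stable matchings are
connected by flips, with any bound. Apart from~\cite{BS}, the closest results
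are the following. Manlove et al.~\cite{Hard} proved that the sizes of the
stable matchings form an interval. Our theorem implies this, since a flip
changes the size by at most one, and we borrow their idea of changing a
tie-breaking gradually. Erdil and Ergin~\cite{EE08,EE17} use cycles and chains
to Pareto improve stable matchings. Lattices and rotations exist for strongly
stable matchings, a more restrictive notion~\cite{Manlove,KPG}. For nearby
strict instances, the common stable matchings are studied in~\cite{MV,GMRV},
and the problem of adapting a stable matching with few changes is studied
in~\cite{BCKLN}. Finally, two stable matchings have no crossing pair exactly
when their midpoint is an ex-ante stable fractional matching~\cite{RRV,AK}. For
strict rankings, Neme and Oviedo~\cite{NO} describe such fractional matchings
by rotations. Our proofs use the successor map of~\cite{IL}, proposal chains as
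in~\cite{BRR}, and the familiar fact that one extra person can collapse the
lattice (see e.g.~\cite{AKL}).

\section{Preliminaries and Notation}

An instance $I$ consists of a set $M$ of men, a set $W$ of women, a set
$\acc\subseteq M\times W$ of acceptable pairs, and, for each person $u$, a weak
order $\le_u$ on the people acceptable to $u$. We write $v<_u v'$ if $u$
\emph{prefers} $v'$ to $v$, which always means strict preference, and
$v\indiff_u v'$ if $u$ is indifferent. A \emph{tie} is an indifference class of
size at least two. A list or an instance without ties is \emph{strict}.

For a matching $\mu\subseteq\acc$, we let $\mu(u)$ be the partner of $u$. If
$u$ is single then $\mu(u)=\bot$, which $u$ ranks below every acceptable
person. A pair $(m,w)\in\acc$ \emph{blocks} $\mu$ if $w>_m\mu(m)$ and
$m>_w\mu(w)$, and $\mu$ is \emph{stable} if no pair blocks it. In particular, a
stable matching is inclusionwise maximal. The polytope $\PSMT$ is the convex
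hull of the characteristic vectors of the stable matchings.

A \emph{refinement} of $I$ is an instance with the same people and acceptable
pairs in which every strict preference of $I$ still holds. Its stable matchings
are stable in $I$.

Let $\eta$ be a matching and let $u$ be a person with a strict list. We denote
by $s_\eta(u)$ the favorite of $u$ among the people $v$ with $u>_v\eta(v)$, and
set $s_\eta(u)=\bot$ if there is none. An \emph{exposed cycle} of $\eta$ is a
cyclic sequence $u_1,\dots,u_k$ of distinct people with strict lists such that
$s_\eta(u_i)=\eta(u_{i+1})\ne\bot$ for all $i$. These people have the same sex,
and $k\ge2$. To \emph{eliminate} the cycle is to match each $u_i$ to
$s_\eta(u_i)$, leaving all other couples unchanged.

We use the following classical facts about strict instances.
\begin{itemize}
\item[(F1)] There are stable matchings $\sigma_M$ and $\sigma_W$, computable in
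polynomial time, such that $\sigma_M$ is the best stable matching for every man
and the worst for every woman, and vice versa for $\sigma_W$~\cite{GS,GI}.
\item[(F2)] The same people are single in all stable matchings~\cite{GaSo}.
\item[(F3)] Giving each man the better (resp.\ worse) of his partners in two
stable matchings yields a stable matching, in which each woman has the worse
(resp.\ better) of hers. These operations define a distributive
lattice~\cite{GI}. Consequently, giving each person the median of their
partners in three stable matchings yields a stable matching.
\item[(F4)] A stable matching $\mu$ covers $\nu$ in this lattice, ordered by
the men's preferences, if and only if $\nu$ arises from $\mu$ by eliminating an
exposed cycle of men~\cite{IL,GI}.
\end{itemize}

\section{The rotation graph}

\begin{definition}
Let $\mu$ and $\nu$ be stable matchings. An acceptable pair is \emph{crossing}
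if its members can be named $u$ and $v$ so that
\begin{equation}\label{eq:cross}
v>_u\nu(u)\qquad\text{and}\qquad u>_v\mu(v).
\end{equation}
We say that $\mu$ and $\nu$ are joined by a \emph{flip} if $\mu\sd\nu$ is a
single nonempty path or cycle, and by a \emph{rotation} if in addition there is
no crossing pair. The \emph{flip graph} and the \emph{rotation graph} are the
corresponding undirected graphs on the stable matchings.
\end{definition}

Since $\mu$ and $\nu$ are stable, \eqref{eq:cross} is equivalent to
\begin{equation}\label{eq:between}
\nu(u)<_u v\le_u\mu(u)\qquad\text{and}\qquad\mu(v)<_v u\le_v\nu(v).
\end{equation}
So the crossing pairs are the vertices outside $\mu\cup\nu$ of the graph
$\Gamma^*(\mu,\nu)$ of~\cite{BS}. The flips are the edges that $\PSMT$ shares
with the matching polytope~\cite{Chvatal}. Note that a rotation in a refinement
of $I$ is also a rotation in $I$.

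As an example, let $m_i$ rank $w_i,w_{i+1},w_{i+2}$ and let $w_i$ rank
$m_{i+1},m_{i+2},m_i$, best first and with indices modulo $3$. The stable
matchings are $\mu_k=\{(m_i,w_{i+k}): i\in\mathbb Z_3\}$ for $k=0,1,2$. The
flip graph is a triangle. The rotation graph is a path, because the couples of
$\mu_1$ are crossing for $\mu_0$ and $\mu_2$.

All our rotations come from the next lemma. Given a matching $\eta$, call a
matching $\mu$ \emph{$\eta$-safe} if $\mu(w)\ge_w\eta(w)$ for every woman $w$,
and $\mu(m)\ge_m w$ for every $(m,w)\in\acc$ with $m>_w\eta(w)$.

\begin{lemma}\label{lem:safe}
(i) Any two $\eta$-safe matchings are stable and have no crossing pair.
(ii) Eliminating an exposed cycle of a stable matching $\eta$ gives a stable
matching that is joined to $\eta$ by a rotation.
\end{lemma}

\begin{proof}
Let $\mu$ and $\nu$ be $\eta$-safe, possibly equal. If $m>_w\nu(w)$, then
$m>_w\eta(w)$, and so $w\le_m\mu(m)$. This excludes both blocking and crossing
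pairs, and proves (i). For (ii), we may assume by symmetry that the cycle
consists of men. Then both $\eta$ and the new matching are $\eta$-safe, and
they differ in one cycle.\qed
\end{proof}

\begin{proposition}\label{prop:strict}
The rotation graph of a strict instance is the cover graph of its lattice of
stable matchings.
\end{proposition}

\begin{proof}
Cover relations are rotations by (F4) and Lemma~\ref{lem:safe}. Conversely, let
$\mu$ and $\nu$ be joined by a rotation. By (F2), $\mu\sd\nu$ is a cycle, and
the join of $\mu$ and $\nu$ is one of the two, say $\mu$. By (F3), the women on
the cycle prefer $\nu$. Hence $s_\mu(m)\ge_m\nu(m)$ for each man $m$ on the
cycle. Equality holds, as otherwise $(m,s_\mu(m))$ is crossing. Now apply
(F4).\qed
\end{proof}

\section{The effect of a single tie}

For stable matchings $\mu$ and $\nu$, let $t(\mu,\nu)$ be the number of people
$u$ with $\mu(u)\ne\nu(u)$ and $\mu(u)\indiff_u\nu(u)$. This section establishes
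the two ingredients of our upper bound.

\begin{theorem}\label{thm:one}
\begin{itemize}
\item[(a)] Any stable matchings $\mu,\nu$ with $t(\mu,\nu)\le1$ are joined by a
path of at most $\abs{\acc}/2$ rotations, along which no separated couple is
ever reunited.
\item[(b)] Suppose that $I$ has exactly one tie, of size two, and let $I_1$ and
$I_2$ be its strict refinements. Then some stable matching of $I_1$ and some
stable matching of $I_2$ are equal or joined by a rotation in $I$.
\end{itemize}
The path in (a) and the matchings in (b) can be found in polynomial time.
\end{theorem}

\subsection{Proof of part (a)}

If $t(\mu,\nu)=1$, we may assume that the indifferent person is a woman $w$,
and we put $m=\mu(w)$ and $m'=\nu(w)$. If $t(\mu,\nu)=0$, all references to
$w$, $m$ and $m'$ should be ignored.

In the list of each person $u$, move $\mu(u)$ and $\nu(u)$ to the top of their
indifference classes, and then break all remaining indifferences except
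$m\indiff_w m'$. This changes neither the set of people that $u$ prefers to
$\mu(u)$ nor the set that $u$ prefers to $\nu(u)$, so both matchings remain
stable. We work in this refinement.

\begin{lemma}\label{lem:step}
Suppose that $\mu$ and $\nu$ are neither equal nor joined by a rotation. Then
one of them has an exposed cycle whose elimination does not involve $w$, and
gives a matching $\lambda$ such that $\lambda(u)$ lies weakly between $\mu(u)$
and $\nu(u)$ for every person $u$.
\end{lemma}

\begin{proof}
Let $U$ be the set of people $u\ne w$ with $\mu(u)\ne\nu(u)$. For $u\in U$, let
$u^+$ be the better and $u^-$ the worse of $\mu(u)$ and $\nu(u)$. Then
$u^+\in U\cup\{w\}$. Let $U_1\subseteq U$ consist of the men who prefer $\mu$
and the women who prefer $\nu$, and let $U_2=U\setminus U_1$. By
\eqref{eq:between}, every crossing pair lies within $U_1$ or within $U_2$.

Draw an arc from $u$ to $v=u^+$ whenever $v\in U$. The pair $\{u,v\}$ belongs
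to one of the two matchings and does not block the other. Therefore $v^-=u$,
and $u$ and $v$ prefer different matchings. It follows that every arc lies
within $U_1$ or within $U_2$, and that at most one arc enters each person. A
person $u\in U$ with no outgoing arc has $u^+=w$, so either $u=m\in U_1$ or
$u=m'\in U_2$. Hence the arcs partition each $U_i$ into directed cycles and
\emph{at most one} directed path, which may be a single vertex.

Let $S_i$ be obtained from $U_i$ by deleting the longest initial segment of
this path whose members belong to no crossing pair. If
$S_1=S_2=\emptyset$, then there is no crossing pair, and every person of $U$ is
connected to $w$ in $\mu\sd\nu$. So $\mu$ and $\nu$ are equal or joined by a
rotation, contrary to our assumption.

Let $S$ be a nonempty set among $S_1$ and $S_2$. Every crossing pair that meets
$S$ lies within $S$. Every $u\in S$ is entered by an arc from $u^-\in S$, with
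at most one exception $u_0$, the first remaining vertex of the path. If $u_0$
exists, it belongs to a crossing pair. After possibly interchanging $\mu$ and
$\nu$, the set
\[
X=\{u\in S: u\text{ prefers }\mu\}
\]
is nonempty, and contains $u_0$ if $u_0$ exists.

\smallskip
\emph{Claim.} For every $u\in X$, the person $v=s_\mu(u)$ exists, lies in
$S\setminus X$, and satisfies $v\ge_u\nu(u)$ and $u\le_v\nu(v)$.

\smallskip
\emph{Proof of the claim.} If $u=u_0$, then the crossing pair containing $u_0$
shows that $s_\mu(u)>_u\nu(u)$. If $u\ne u_0$, then the arc entering $u$ shows
that $\nu(u)$ prefers $u$ to its partner in $\mu$, so
$s_\mu(u)\ge_u\nu(u)\ne\bot$. Thus either $\{u,v\}$ is crossing, and we use
\eqref{eq:between}, or $u\ne u_0$ and $v=\nu(u)=u^-\in S\setminus X$. The claim
holds in both cases. \hfill$\diamond$

\smallskip
Since $v\in S\setminus X$, we have $v\ne u_0$, and so $\mu(v)=v^-\in X$. Hence
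$u\mapsto\mu(s_\mu(u))$ maps $X$ to itself. Any cycle of this map is an exposed
cycle of $\mu$, and its elimination involves only people of $S$. For each new
couple $\{u,v\}$ with $u\in X$, the claim and the stability of $\mu$ give
$\nu(u)\le_u v<_u\mu(u)$ and $\mu(v)<_v u\le_v\nu(v)$, as required.\qed
\end{proof}

By Lemma~\ref{lem:safe}, the matching $\lambda$ is stable and is joined by a
rotation to the matching it came from. Replace that matching by $\lambda$ and
repeat. The two partners of $w$ do not change. For every other person, the
interval between the two current partners can only shrink, and for some people
it does. So the process ends, with two matchings that are equal or joined by a
rotation.

We obtain a path of $\ell$ rotations from $\mu$ to $\nu$, along which everyone
except $w$ moves monotonically through a strict list. Hence no separated couple
is reunited, and the path creates at most $\abs{\acc}-\abs{\mu}$ couples in
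total. All steps but at most one eliminate a cycle, and so create at least two
couples each. The remaining step creates at least one, since stable matchings
are maximal. If $\ell>0$ then $\mu\ne\emptyset$, and we get
$2\ell-1\le\abs{\acc}-1$. Each step takes polynomial time, which proves
part~(a).

\subsection{Proof of part (b)}

We may assume that the tie is $m\indiff_w m'$ for a woman $w$, who prefers $m$
in $I_1$ and $m'$ in $I_2$. A stable matching of $I_1$ is also stable in $I_2$,
unless it contains $(m,w)$ and $m'$ prefers $w$ to his partner. If the matching
$\sigma_M$ or $\sigma_W$ of $I_1$ is stable in $I_2$, we are done. Otherwise,
(F1) gives
\begin{equation}\label{eq:fixed}
\sigma(w)=m\quad\text{and}\quad\sigma(m')<_{m'}w
\qquad\text{for every stable matching $\sigma$ of $I_1$.}
\end{equation}

Let $I'$ be obtained from $I_1$ by deleting all pairs $(m',y)$ with
$y<_{m'}w$, and let $\eta$ be the woman-optimal stable matching of $I'$. Then
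$m'$ is single in $\eta$. Indeed, otherwise no deleted pair would block $\eta$,
so $\eta$ would be stable in $I_1$, contradicting \eqref{eq:fixed}.

Write $s=s_\eta$, computed in $I_1$. Since $\eta$ is stable in $I'$, we have
\begin{equation}\label{eq:s}
s(m')<_{m'}w,\qquad\text{and}\qquad s(x)\le_x\eta(x)
\quad\text{for every man }x\ne m'.
\end{equation}
For a man $x$, let $P(x)$ be the walk
\[
x,\quad s(x),\quad\eta(s(x)),\quad s(\eta(s(x))),\quad\dots
\]
stopped just before the first $\bot$. This walk is a path. Otherwise it would
contain an exposed cycle of men. The cycle avoids the single man $m'$, so it is
also exposed in $I'$, and its elimination contradicts the woman-optimality of
$\eta$.

Let $\alpha=\eta\sd P(m')$. Each man $x$ on $P(m')$ receives $s(x)$, and each
woman on it improves. By \eqref{eq:s}, $\alpha$ is $\eta$-safe in $I_1$, and
therefore stable in $I_1$. As $(m',w)$ does not block $\eta$, we have
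$m'<_w\eta(w)\le_w\alpha(w)=m$ in $I_1$. Since $m$ and $m'$ are consecutive in
the list of $w$, it follows that $\eta(w)=m$. In particular, neither $w$ nor
$m$ lies on $P(m')$.

Let $Q$ be the walk that visits $m'$ and $w$ and then follows $P(m)$. It is a
path: $P(m)$ avoids the single man $m'$, and it avoids $w$ because it does not
return to $m$. Let $\beta=\eta\sd Q$. In $\beta$, the man $m'$ receives $w$,
every other man $x$ on $Q$ receives $s(x)$, and every woman on $Q$ other than
$w$ improves. In $I$, the woman $w$ is indifferent between $\eta$ and $\beta$.
By \eqref{eq:s}, both $\alpha$ and $\beta$ are therefore $\eta$-safe in $I$. So
they are stable in $I$ and have no crossing pair. Since $\beta(w)=m'$, the
matching $\beta$ is also stable in $I_2$.

It remains to examine $\alpha\sd\beta=P(m')\sd Q$. Both paths start at $m'$. If
they have no other common vertex, their union is a path. Otherwise, let $y$ be
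the first vertex of $Q$ after $m'$ that lies on $P(m')$. On both paths, every
man other than $m'$ is preceded by his partner in $\eta$, so $y$ is a woman,
and $y\ne w$. From $y$ onwards the two paths follow the same rule and coincide.
Their initial segments form a single cycle. In both cases $\alpha$ and $\beta$
are joined by a rotation. The construction takes polynomial time, and the proof
of Theorem~\ref{thm:one} is complete.

\section{Bounding the diameter}

Let $\mu$ and $\nu$ be stable matchings of an arbitrary instance $I$, and let
$u_1,\dots,u_t$ be the people counted by $t=t(\mu,\nu)$. Choose a strict
refinement $I_0$ in which every person $u$ ranks $\mu(u)$ and $\nu(u)$ at the
top of their former indifference classes, and each $u_j$ ranks $\mu(u_j)$
immediately above $\nu(u_j)$. For $j=1,\dots,t$, obtain $I_j$ from $I_{j-1}$ by
swapping these two entries in the list of $u_j$, and obtain $J_j$ by tying them
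instead. Then $J_j$ is a refinement of $I$ with exactly one tie, and its strict
refinements are $I_{j-1}$ and $I_j$.

Let $\mathcal S_j$ be the set of stable matchings of $I_j$, and put
$\mathcal S_{t+1}=\emptyset$. We have $\mu\in\mathcal S_0$ and
$\nu\in\mathcal S_t$. Group these sets into blocks
\[
\mathcal B_i=\mathcal S_{2i}\cup\mathcal S_{2i+1},
\qquad i=0,\dots,\floor{t/2}.
\]
All members of $\mathcal B_i$ are stable in $J_{2i+1}$, or in $I_t$ if $2i=t$.
Applying Theorem~\ref{thm:one}(a) to that instance, we see that any two of them
are at most $\abs{\acc}/2$ rotations apart. For $i\ge1$,
Theorem~\ref{thm:one}(b) applied to $J_{2i}$ provides a member of
$\mathcal B_{i-1}$ and a member of $\mathcal B_i$ that are at most one rotation
apart. All these rotations are rotations of $I$. Concatenating the paths gives
our upper bound.

\begin{theorem}\label{thm:upper}
The rotation graph of every instance is connected. Given stable matchings $\mu$
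and $\nu$ with $t(\mu,\nu)=t$, one can find in polynomial time a path between
them of length at most
\[
\Big(\floor{\tfrac t2}+1\Big)\frac{\abs{\acc}}2+\floor{\tfrac t2}.
\]
\end{theorem}

\section{Tightness of the bound}

We now prove two lower bounds. The first matches the leading term of
Theorem~\ref{thm:upper}. The second loses a constant factor, but applies to all
flips.

\begin{theorem}\label{thm:lower}
For every $t\ge0$ and every even $N\ge4$, there is an instance with at most
$2N+6t+2$ people and $N^2+O(N+t^2)$ acceptable pairs whose rotation graph has
diameter at least $(\floor{t/2}+1)\binom N2$. It has exactly $t$ ties, all of
size two and in the lists of women.
\end{theorem}

\begin{theorem}\label{thm:flips}
For every $r\ge1$ and every even $N\ge4$, there is an instance with at most
$4N+36r+2$ people in which two adjacent extreme points of $\PSMT$ are at
distance at least $2rN(N-1)$ in the flip graph. It has exactly $6r$ ties, all
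of size two and in the lists of women.
\end{theorem}

\subsection{Two strict instances}

Strict instances with $\binom N2$ rotations are classical (see~\cite{IL,GI}).
We describe one explicitly, because we need to modify it.

Number $N$ men and $N$ women by $\mathbb Z_N$, and start by matching man $i$ to
woman $i$. In each round $h=1,\dots,N-1$, the men $i$ and $i+1$ exchange
partners, for all $i\equiv h-1\pmod 2$. Every exchange moves an even woman from
man $i$ to man $i+1$, and an odd woman from man $i+1$ to man $i$. So every
woman visits every man exactly once, and there are $L=\binom N2$ exchanges.

We perform the exchanges one at a time. Within a round, $\{i,i+1\}$ is followed
by $\{i+2,i+3\}$. If a round ends with $\{i,i+1\}$, the next one begins with
$\{i+1,i+2\}$. Thus the exchange that follows $\{i,i+1\}$ always involves man
$i+2$.

Let $H_N$ be the instance in which men prefer earlier partners and women prefer
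later ones.

\begin{lemma}\label{lem:H}
All stable matchings of $H_N$ are perfect, and $\sigma_M$ and $\sigma_W$ are at
distance $L$ in its rotation graph.
\end{lemma}

\begin{proof}
Each of the $L+1$ matchings of the process is stable, since a woman prefers her
current partner to past ones, and a man prefers his current partner to future
ones. The first is $\sigma_M$ and the last is $\sigma_W$. By (F2), all stable
matchings are perfect. Consecutive matchings differ in only two couples, so no
stable matching lies strictly between them, and the process is a maximal chain
of the lattice. Distributive lattices are graded, so the claim follows from
Proposition~\ref{prop:strict}.\qed
\end{proof}

A flip might perform many exchanges at once. To prevent this, take two copies
of $H_N$, and perform each exchange in the first copy and then in the second.
This gives matchings $\tau_0,\dots,\tau_{2L}$, where \emph{step $l$} leads from
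$\tau_{l-1}$ to $\tau_l$.

For each $1\le l<2L$ we add an acceptable pair $(x_l,y_l)$. Here $y_l$ is the
even woman of step $l$; say that she moves from man $i$ to man $i+1$ of her
copy. If $l$ is odd, $x_l$ is man $i+1$ of the second copy. If $l$ is even,
$x_l$ is man $i+2$ of the first copy. In both cases $x_l$ takes part in step
$l+1$. The new pairs join different copies, and they are distinct because $y_l$
and $i$ determine $l$. We insert them in the lists so that
\[
\tau_{l-1}(y_l)<_{y_l}x_l<_{y_l}\tau_l(y_l)
\qquad\text{and}\qquad
\tau_{l+1}(x_l)<_{x_l}y_l<_{x_l}\tau_l(x_l).
\]
Call the resulting strict instance $H'_N$.

\begin{lemma}\label{lem:twin}
The flip graph of $H'_N$ is the path $\tau_0,\dots,\tau_{2L}$, whose ends are
$\sigma_M$ and $\sigma_W$.
\end{lemma}

\begin{proof}
Each $\tau_k$ is stable. The old pairs do not block it, as before. If $k\le l$
then $x_l$ prefers his partner to $y_l$, and if $k\ge l$ then $y_l$ prefers her
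partner to $x_l$. Moreover, $\tau_0$ gives every man his first choice, and
$\tau_{2L}$ gives every woman hers.

Let $\sigma$ be any stable matching. By (F2) and (F3), the median of $\sigma$,
$\tau_{l-1}$ and $\tau_l$ is a perfect matching. It agrees with $\tau_l$
outside the four people of step $l$, so it equals $\tau_{l-1}$ or $\tau_l$. In
the second case, say that $\sigma$ has \emph{passed} step $l$. If it has, then
$\sigma(x)\le_x\tau_l(x)$ for both men $x$ of the step. If it has not, then
$\sigma(y)\le_y\tau_{l-1}(y)$ for both women $y$ of the step.

If $\sigma$ had passed step $l+1$ but not step $l$, then $(x_l,y_l)$ would
block it. So $\sigma$ has passed exactly the steps $1,\dots,k$, for some
$k\ge0$. In $\tau_k$, every man has either his first choice or a partner
acquired in a step that $\sigma$ has passed. Every woman has either her first
choice or a partner whom she leaves in a step that $\sigma$ has not passed.
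Hence everyone weakly prefers $\tau_k$ to $\sigma$. A couple of
$\tau_k\setminus\sigma$ would block $\sigma$, so $\sigma=\tau_k$.

Finally, if $\abs{k-l}\ge2$, then $\tau_k$ and $\tau_l$ differ in both copies,
and so are not joined by a flip.\qed
\end{proof}

\subsection{Counting the switched ties}

Let $H$ be a strict instance whose stable matchings are perfect. From now on,
$\sigma_M$ and $\sigma_W$ refer to $H$. Let $t\ge1$, and let
$f:\{0,\dots,t\}\to\{-1,0,1\}$ satisfy
\[
f(0)=0,\qquad f(1)=-1,\qquad\abs{f(j)-f(j-1)}\le1\quad(1\le j\le t).
\]
We extend $H$ to an instance $I(H,f)$.

For $j=1,\dots,t$, add men $p_j,q_j$ and women $z_j,a_j,b_j$. Call $a_j$
\emph{active} if $f(j)<f(j-1)$, and call $b_j$ \emph{active} if $f(j)>f(j-1)$.
Let $k\ge1$ be the number of active women among $a_1,\dots,a_t$. By induction
on $c$, the set
\[
F_c=\{b_1,\dots,b_c\}\cup\{a_{c+1},\dots,a_t\}\qquad(0\le c\le t)
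\]
contains exactly $k+f(c)$ active women. Add also men $d_1,\dots,d_{k+1}$ and a
woman $g$. In all, there are at most $6t+2$ new people. Their lists, best
first, are
\begin{align*}
z_j&:\ p_j\indiff q_j;\\
p_j&:\ z_j,\,a_1,\,a_2,\dots,a_t;\\
q_j&:\ z_j,\,b_t,\,b_{t-1},\dots,b_1;\\
a_j&:\ p_1,\dots,p_t,\text{ then }d_1,\dots,d_{k+1}\text{ if she is active};\\
b_j&:\ q_1,\dots,q_t,\text{ then }d_1,\dots,d_{k+1}\text{ if she is active};\\
d_i&:\ \text{the active women}\qquad(i<k);\\
d_k&:\ \text{the active women, then the women of }H;\\
d_{k+1}&:\ \text{the active women, then }g;\\
g&:\ d_{k+1},\text{ then the men of }H.
\end{align*}
All the $d_i$ rank the active women in the same strict order, and the other
unspecified orders are strict and arbitrary. Each woman of $H$ inserts $d_k$
immediately below her partner in $\sigma_W$. Each man of $H$ inserts $g$
immediately below his partner in $\sigma_M$.

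In a stable matching $\lambda$ of $I(H,f)$, every $z_j$ is matched, since she
is the first choice of $p_j$. Let the \emph{count} $c(\lambda)$ be the number
of indices $j$ with $\lambda(z_j)=q_j$.

\begin{lemma}\label{lem:counter}
Fix a partner for each $z_j$, and let $c$ be the resulting count. The stable
matchings with these couples match the people of $H$ among themselves, and all
agree outside $H$. Moreover:
\begin{itemize}
\item[(i)] the remaining men $p_j$ are matched, in order of index, to
$a_1,\dots,a_c$, the remaining men $q_j$ likewise to $b_t,\dots,b_{c+1}$, and
the inactive women of $F_c$ are single;
\item[(ii)] the restriction to $H$ is $\sigma_W$ if $f(c)=-1$, is $\sigma_M$ if
$f(c)=1$, and ranges over all stable matchings of $H$ if $f(c)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Neither $z_j$ nor her partner can belong to a blocking pair, so we may delete
them. What remains is strict. In a strict instance, two people who rank each
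other first are matched in every stable matching, and deleting them gives a
bijection between the stable matchings before and after.

We apply this rule repeatedly. It first produces the couples in (i), after
which the inactive women of $F_c$ have empty lists. It then matches the active
women of $F_c$ to $d_1,\dots,d_{k+f(c)}$. If $f(c)\le0$, it also matches
$d_{k+1}$ to $g$. Apart from people with empty lists, we are left with $H$ if
$f(c)=0$, with $H$ and $d_k$ if $f(c)=-1$, and with $H$ and $g$ if $f(c)=1$.

In the second case, $\sigma_W$ is stable and leaves $d_k$ single. By (F2),
every stable matching leaves $d_k$ single. It is thus a stable matching of $H$
in which every woman prefers her partner to $d_k$, and by (F1) it equals
$\sigma_W$. The third case is symmetric.\qed
\end{proof}

\begin{lemma}\label{lem:slow}
In $I(H,f)$, a rotation changes the count by at most one, and a flip changes it
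by at most two. A rotation (resp.\ flip) that changes the restriction to $H$
does so by a rotation (resp.\ flip) of $H$.
\end{lemma}

\begin{proof}
Let $\lambda$ and $\lambda'$ be stable, with counts $c\le c'$. If $c'\ge c+2$,
let $p=\lambda'(a_{c+2})$. Then $p$ prefers $a_{c+1}$ to $\lambda'(p)$, and
$a_{c+1}$ prefers $p$ to $\lambda(a_{c+1})$. So $(p,a_{c+1})$ is crossing,
which proves the claim about the count for rotations.

For each $j$ with $c<j\le c'$, at least one of $a_j$ and $b_j$ is inactive. She
is single in exactly one of $\lambda$ and $\lambda'$, and so has degree one in
$\lambda\sd\lambda'$. A flip has at most two such vertices.

Finally, every component of $\lambda\sd\lambda'$ lies entirely inside or
entirely outside $H$, and a crossing pair in $H$ is also crossing in $I(H,f)$.
This gives the last statement.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

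For $t=0$, take $H_N$. For $t\ge1$, take $I(H_N,f)$, where $f$ repeats the
pattern $0,-1,0,1$. The numbers of people, pairs and ties are as claimed. By
Lemma~\ref{lem:counter}, the counts $1,3,5,\dots$ force the restrictions
$\sigma_W,\sigma_M,\sigma_W,\dots$ on $H_N$.

Let $\mu$ be the stable matching with count $0$ and restriction $\sigma_M$. Let
$\nu$ have count $t$. If $t$ is odd, this determines $\nu$. If $t$ is even, let
its restriction be the one of $\sigma_M,\sigma_W$ that is not forced by the
count $t-1$.

By Lemma~\ref{lem:slow}, every path of rotations from $\mu$ to $\nu$ visits all
the counts $1,3,5,\dots$ up to $t$, and the first visits occur in this order.
So the restriction travels from one end of the lattice of $H_N$ to the other at
least $(t+1)/2$ times if $t$ is odd, and at least $t/2+1$ times if $t$ is even.
In both cases this number is $\floor{t/2}+1$. By Lemmas~\ref{lem:H}
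and~\ref{lem:slow}, each trip takes at least $\binom N2$ rotations.\qed

\medskip
For $t=2$, both $\mu$ and $\nu$ contain $\sigma_M$, yet every path of rotations
between them separates all the couples of $\sigma_M$. Hence
Theorem~\ref{thm:one}(a) does not extend to $t(\mu,\nu)=2$.

\subsection{Proof of Theorem~\ref{thm:flips}}

Take $I(H'_N,f)$ with $t=6r$, where $f$ repeats the pattern $0,-1,-1,0,1,1$.
Then $f(0)=f(t)=0$. Let $\mu$ and $\nu$ be the stable matchings with
restriction $\sigma_M$ and with counts $0$ and $t$, respectively.

By Lemma~\ref{lem:slow}, the count along any path of flips from $\mu$ to $\nu$
visits each of the $2r$ sets $\{1,2\},\{4,5\},\dots,\{6r-2,6r-1\}$, and the
first visits occur in this order. These sets alternately force $\sigma_W$ and
$\sigma_M$. By Lemmas~\ref{lem:twin} and~\ref{lem:slow}, the path has at least
$2r\cdot2L=2rN(N-1)$ flips.

To prove adjacency, consider the face of $\PSMT$ on which all coordinates
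outside $\mu\cup\nu$ vanish, and let $\lambda\subseteq\mu\cup\nu$ be one of its
extreme points. Its restriction to $H'_N$ is $\sigma_M$. Suppose that
$0<c(\lambda)<t$. By Lemma~\ref{lem:counter}(i), $a_1$ is matched to some $p_i$
and $b_t$ is matched to some $q_j$. The only such couples in $\mu\cup\nu$ are
$(p_1,a_1)$ and $(q_1,b_t)$. This leaves $z_1$ single, a contradiction. So
$c(\lambda)\in\{0,t\}$, which determines the partners of all the $z_j$, and
$\lambda\in\{\mu,\nu\}$. The face is therefore an edge.\qed

\medskip
We conclude by expressing the bounds in terms of the number of people. Consider
all instances with at most $n$ people, at most $t$ of whom have a tie in their
list. Let $D_{\mathrm{rot}}(n,t)$ and $D_{\mathrm{flip}}(n,t)$ be the largest
diameters of their rotation graphs and flip graphs.

\begin{corollary}\label{cor:final}
If $n\to\infty$ and $t=o(n)$, then
\[
D_{\mathrm{rot}}(n,t)=(1+o(1))\Big(\floor{\tfrac t2}+1\Big)\frac{n^2}8 .
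\]
Uniformly for $0\le t\le n$, both $D_{\mathrm{rot}}(n,t)$ and
$D_{\mathrm{flip}}(n,t)$ are $\Theta((t+1)n^2)$ as $n\to\infty$. In particular,
with no restriction on the ties, both are $\Theta(n^3)$.
\end{corollary}

\begin{proof}
Since $\abs{\acc}\le n^2/4$ and $t(\mu,\nu)\le t$, Theorem~\ref{thm:upper}
gives
\[
D_{\mathrm{flip}}(n,t)\le D_{\mathrm{rot}}(n,t)
<\Big(\floor{\tfrac t2}+1\Big)\Big(\frac{n^2}8+1\Big).
\]
For $t=o(n)$, apply Theorem~\ref{thm:lower} with the largest even $N$ such that
$2N+6t+2\le n$, so that $N=(1-o(1))n/2$. For general $t$, let
$r=\floor{\min\{t/6,\,n/72\}}$, and let $N$ be the largest even number with
$4N+2\le n/2$. Theorem~\ref{thm:flips}, or Lemma~\ref{lem:twin} if $r=0$, gives
$D_{\mathrm{flip}}(n,t)\ge\max\{1,2r\}\,N(N-1)=\Omega((t+1)n^2)$.\qed
\end{proof}

\end{document}
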